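# Deep Bandits Slow-Down: A Counterexample and a Simple Regret Proof for SAU-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized exploration needs enough noise to recover from an unlucky start. SAU-Sampling, proposed by Zhu and Rigotti, sets the noise level from past prediction errors. Their main theorem asserts that its expected regret is at most $\sum_a\Delta_a(96\log n/\Delta_a^2+6)$ for all reward distributions on $[0,1]$.

We show that this theorem is false, so it cannot be proved as stated. On every two-armed Bernoulli bandit with distinct means in $(0,1)$, the expected regret is $n^{1-o(1)}$. We then give a short, self-contained proof of a corrected theorem. If the variance estimate is never allowed below $1/4$, the asserted bound holds at every horizon, with $6$ improved to $2$. No smaller floor suffices. For the unmodified algorithm, a logarithmic bound still holds along almost every run.

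## 1 Introduction

A bandit algorithm faces the *exploration-exploitation dilemma*: an action that looks poor may only have been unlucky, and checking costs reward. *Upper Confidence Bound* methods [1] respond by adding a bonus to each value estimate. *Thompson Sampling* (TS) [2, 3] perturbs the estimates at random. Both need a measure of how uncertain the estimates are.

Zhu and Rigotti [4] proposed *Sample Average Uncertainty* (SAU) for this purpose. It is computed from prediction residuals alone, which makes it cheap to use with neural networks. Their main guarantee, Theorem 1 of [4], is a logarithmic bound on the expected regret of the resulting algorithm, SAU-Sampling, in multi-armed bandits.

Our aim was a simpler proof of that guarantee. **No proof at full strength exists, because the statement is false.** If the best action begins with a run of zeros, its residuals vanish and the algorithm becomes confident in a wrong estimate. A run of length of order $\sqrt{\log n}$ is enough to shut that action out for $n$ rounds.

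We therefore prove the asserted bound after one change to the algorithm, a floor of $1/4$ on the variance estimate. The reward distributions remain arbitrary, the constant $96$ is kept, and the condition on the horizon is dropped. The hard step in analyses of TS is to bound the time that an underestimated optimal action spends waiting. Here that step reduces to the integral $\int_0^\infty\lambda e^{-\lambda d}\,d\lambda=d^{-2}$.

Finally, we show that $1/4$ is the smallest floor that works, and that the original algorithm has logarithmic regret almost surely.

## 2 Problem Formulation: Multi-Armed Bandits

There are $K\ge2$ actions. The $j$-th play of action $a$ yields the reward $r_{a,j}$. All rewards are independent, and $r_{a,j}$ has a distribution $P_a$ on $[0,1]$ with mean $\mu_a$. We label the actions so that action 1 is optimal, and put $\Delta_a=\mu_1-\mu_a$.

Let $a_t$ be the action played in round $t$, and let $N_a(n)$ count the plays of $a$ in rounds $1,\dots,n$. The expected regret is
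$$R(n)=\sum_{a}\Delta_a\,\mathbb E[N_a(n)].$$
Logarithms are natural.

## 3 Exploration based on SAU with a Variance Floor

### 3.1 SAU-Sampling and its asserted regret bound

Let $\hat\mu_{a,s}$ be the average of $r_{a,1},\dots,r_{a,s}$, and let $\hat\mu_{a,0}\in[0,1]$ be a fixed initial prediction. After $s\ge1$ plays of $a$, Algorithm 1 of [4] holds the estimate
$$\tau_{a,s}^2=\frac1s\Big(1+\sum_{j=1}^s(r_{a,j}-\hat\mu_{a,j-1})^2\Big)\in(0,2].\tag{1}$$

More generally, a *variance rule* specifies numbers $V_{a,s}\in(0,2]$, each a measurable function of $r_{a,1},\dots,r_{a,s}$. Let $Z_{t,a}$ be standard normal variables, independent of each other and of the rewards, and define
$$Y_{t,a,s}=\hat\mu_{a,s}+\sqrt{V_{a,s}/s}\;Z_{t,a}.$$
The algorithm plays each action once. In each round $t>K$ it then plays the action whose *sample* $Y_{t,a,N_a(t-1)}$ is largest. SAU-Sampling is the rule $V_{a,s}=\tau_{a,s}^2$.

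**Claim** ([4], Theorem 1). *For arbitrary reward distributions on $[0,1]$, and $n\ge\max\{24\log n/\min_{a:\Delta_a>0}\Delta_a^2,\,4\}$, SAU-Sampling satisfies*
$$R(n)\le\sum_{a:\Delta_a>0}\Delta_a\Big(\frac{96\log n}{\Delta_a^2}+6\Big).$$

### 3.2 The variance floor

*SAU-Sampling with floor $v$* is the rule
$$V_{a,s}=\max\{\tau_{a,s}^2,\,v\}.$$
It needs neither the horizon nor the gaps. The case $v=0$ is the original algorithm.

### 3.3 Novelty and relation to earlier analyses

Logarithmic regret for Gaussian sampling with a constant variance rule is known. Agrawal and Goyal [3] proved it for TS with Gaussian priors, and Hu et al. [5] reduced the leading coefficient to $1270$. Kim and Tewari [6] allow any constant variance at least as large as the sub-Gaussian variance proxy of the rewards, with an unspecified coefficient. These bounds have essentially $\log(n\Delta_a^2)$ in place of our $\log n$, a refinement we do not pursue.

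We use the comparison between suboptimal and optimal plays due to Agrawal and Goyal [3]. Kveton et al. [7] stated it in the general form quoted in [4]. We prove what we need of it in Lemma 1.

Our simplification is in the next step, which bounds the expected odds that the optimal action draws a low sample. The arguments of [3, 4, 5] treat small and large sample sizes separately, with a threshold that depends on the horizon. Lemma 2 gives one estimate for all sample sizes. It bounds the reciprocal of the Gaussian tail by a mixture of exponentials and then applies Hoeffding's lemma. It needs no truncation or confidence events, and it allows data-dependent variances. Mixing exponentials is the classical method of Robbins and Siegmund [8], familiar in bandits from [9]. We have not seen it used for this step.

The mechanism of the counterexample also has precedents. Vaswani et al. [10] used an initial run of zeros to prove nearly linear regret for the nonparametric bootstrap; see also [7]. Wang et al. [11] discuss the failure of the plain residual bootstrap, a close relative of SAU-Sampling. Honda and Takemura [12] proved polynomial regret for TS with unknown variance under certain priors.

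Our proof that the floor is sharp uses a change of measure in the style of Lai and Robbins [13], as Fan and Glynn [14] do for misspecified variances. Almost sure logarithmic regret for Gaussian TS appears in [15]. We know of no earlier correction of the Claim.

## 4 Regret of SAU-Sampling in Multi-Armed Bandits

### 4.1 Without a floor, the expected regret is almost linear

**Theorem 1.** *Let $K=2$, $0<\mu_2<\mu_1$ and $P_1(\{0\})>0$. There is a constant $C$ such that, for all large $n$, SAU-Sampling satisfies*
$$R(n)\ge n\exp\big(-C\sqrt{\log n}\,\big).$$

**Proof.** See Appendix B.2. ∎

The horizon condition of the Claim holds for all large $n$, so Theorem 1 refutes it. Two Bernoulli actions with means $0.5$ and $0.4$ are a counterexample.

The argument in Appendix A.8 of [4] breaks at the following point. Its regret decomposition involves $\mathbb E[\min\{1/Q-1,n\}]$, where $Q$ is the probability of a high sample *given the observed rewards*. The proof replaces $Q$ by the unconditional probability $\mathbb E[Q]$. This discards the rare histories on which $Q$ is tiny, and those histories produce Theorem 1.

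### 4.2 A floor of 1/4 gives the asserted bound

**Theorem 2.** *Let $K\ge2$, and let the reward distributions on $[0,1]$ be arbitrary. For every variance rule with values in $[1/4,2]$ and every $n\ge1$,*
$$R(n)\le\sum_{a:\Delta_a>0}\Delta_a\Big(\frac{96\log n}{\Delta_a^2}+2\Big).$$

**Proof.** See Appendices A.1–A.3. ∎

Theorem 2 covers SAU-Sampling with floor $1/4$. It also covers Gaussian TS in the form studied in [5], which is the rule $V_{a,s}=1$. The next result shows that the floor cannot be lowered.

**Theorem 3.** *For each $v\in[0,1/4)$ there are a two-armed Bernoulli bandit and $\alpha>0$ such that SAU-Sampling with floor $v$ has $R(n)\ge n^\alpha$ for all large $n$.*

**Proof.** See Appendix B.3. ∎

### 4.3 Without a floor, almost every run has logarithmic regret

**Theorem 4.** *Take any variance rule, including the original SAU-Sampling, and any reward distributions on $[0,1]$. There are almost surely finite random variables $C_a$ such that, simultaneously for all $n\ge1$,*
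$$\sum_a\Delta_aN_a(n)\le\sum_{a:\Delta_a>0}\Delta_a\Big(\frac{54\log n}{\Delta_a^2}+C_a\Big).$$

**Proof.** See Appendix A.4. ∎

Thus almost every run of the original algorithm eventually obeys the bound in the Claim. Bounded convergence also gives $R(n)=o(n)$. On the instances of Theorem 1, however, $C_2$ must have infinite mean.

## 5 Conclusion and Discussion

The regret theorem of [4] fails for the algorithm it describes. Among floors $v\in[0,2]$, its bound is valid exactly when $v\ge1/4$, and it then follows from two short lemmas.

The repair has a cost. The estimate $\tau^2_{a,s}$ converges to the variance of $P_a$, which is at most $1/4$. In the limit, the floor therefore removes the adaptation to variance. By Theorem 3, no smaller constant floor is a safe alternative. Floors that depend on the round and on the number of plays are outside our analysis.

Our lower bounds are asymptotic and come from rare events, so they do not contradict the experiments in [4]. We have not examined SAU-UCB or the contextual algorithms of that paper.

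## Appendix A: Upper bounds

Let $\mathcal R$ be the $\sigma$-field generated by all the rewards $r_{a,j}$, observed or not. Let $\mathcal G_t$ be generated by $\mathcal R$ and the variables $Z_{u,a}$ with $u<t$. The counts $N_a(t-1)$ are $\mathcal G_t$-measurable, and the variables $Z_{u,a}$ with $u\ge t$ are independent of $\mathcal G_t$.

### A.1 Tail estimates

Hoeffding's lemma [16] and independence give, for all real $\lambda$,
$$\mathbb E\,e^{\lambda(\hat\mu_{a,s}-\mu_a)}\le e^{\lambda^2/(8s)}.\tag{2}$$
Integrating over $Z_{t,a}$ first and using $V_{a,s}\le2$, we get $\mathbb E\,e^{\lambda(Y_{t,a,s}-\mu_a)}\le e^{9\lambda^2/(8s)}$. Markov's inequality with $\lambda=\pm4s\varepsilon/9$ yields, for either sign and $\varepsilon>0$,
$$\Pr\{\pm(Y_{t,a,s}-\mu_a)\ge\varepsilon\}\le e^{-2s\varepsilon^2/9}.\tag{3}$$

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $x\ge0$,
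$$\frac{\varphi(x)}{1+x}\le\bar\Phi(x)\le\frac12e^{-x^2/2}.\tag{4}$$
For the first inequality, integrate $-\big(\frac{\varphi(u)}{1+u}\big)'=\varphi(u)\frac{1+u+u^2}{(1+u)^2}\le\varphi(u)$ over $u\ge x$. For the second, integrate $\varphi(x+u)\le e^{-x^2/2}\varphi(u)$ over $u\ge0$.

### A.2 Two lemmas

Fix an action $a$ with $\Delta=\Delta_a>0$, and let $\eta=\mu_1-\Delta/2=\mu_a+\Delta/2$. Define
$$Q_s=\Pr\{Y_{t,1,s}>\eta\mid\mathcal R\}\in(0,1),\qquad\rho_s=\frac{1-Q_s}{Q_s}.$$
Neither quantity depends on $t$. By (3),
$$\mathbb E[1-Q_s]\le e^{-s\Delta^2/18}.\tag{5}$$
Call a round $t>K$ *low* if all $K$ samples are at most $\eta$. Let $U_n$ count the low rounds up to $n$.

**Lemma 1.** *For any variance rule there is a random variable $W\ge0$ with $\mathbb E[W]\le1$ such that, for all $n$,*
$$N_a(n)\le1+\frac{54\log n}{\Delta^2}+W+U_n,\qquad\mathbb E[U_n\mid\mathcal R]\le\sum_{s=1}^n\rho_s.$$

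**Proof.** Let $W$ count the pairs $(t,s)$ with $t\ge3$, $54\log t/\Delta^2<s<t$ and $Y_{t,a,s}>\eta$. By (3), $\mathbb E[W]\le\sum_{t\ge3}t\cdot t^{-3}\le1$.

At most $1+54\log n/\Delta^2$ plays of $a$ occur in rounds with $N_a(t-1)\le54\log n/\Delta^2$. Consider any other play of $a$ up to round $n$. If its sample exceeds $\eta$, the pair $(t,N_a(t-1))$ is counted by $W$. Otherwise the round is low, since the sample of $a$ is the largest. This proves the first inequality.

Now fix $t>K$ and put $s=N_1(t-1)$. Let $\beta$ be the probability, given $\mathcal G_t$, that the samples of actions $2,\dots,K$ are all at most $\eta$. If this happens and the sample of action 1 exceeds $\eta$, then $a_t=1$. The samples are independent given $\mathcal G_t$, so
$$\Pr\{t\text{ is low}\mid\mathcal G_t\}=\beta(1-Q_s)=\rho_s\,\beta Q_s\le\rho_s\Pr\{a_t=1\mid\mathcal G_t\}.$$
Summing over $t$ gives
$$\mathbb E[U_n\mid\mathcal R]\le\mathbb E\Big[\sum_{t=K+1}^n\rho_{N_1(t-1)}\mathbf 1\{a_t=1\}\,\Big|\,\mathcal R\Big]\le\sum_{s=1}^n\rho_s,$$
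where the last step holds because each play of action 1 increases its count. ∎

**Lemma 2.** *If $V_{1,s}\ge1/4$, then $\ \mathbb E[\rho_s]\le2e^{-s\Delta^2/18}+\dfrac{3}{s\Delta^2}$.*

**Proof.** For real $x$ define
$$g(x)=\int_0^\infty\lambda\,e^{\lambda x-\lambda^2/2}\,d\lambda>0.$$
For $x\ge0$,
$$g(x)\ge e^{x^2/2}\int_0^\infty(x+u)e^{-u^2/2}\,du\ge(1+x)e^{x^2/2}\ge\frac1{3\bar\Phi(x)},$$
where the first step keeps only $\lambda=x+u\ge x$, and the last uses (4) and $\sqrt{2\pi}<3$.

Put $X=2\sqrt s\,(\eta-\hat\mu_{1,s})$, so that $Q_s=\bar\Phi\big(X/(2\sqrt{V_{1,s}})\big)$. If $X\le0$, then $Q_s\ge1/2$. If $X>0$, the floor gives $Q_s\ge\bar\Phi(X)$. In both cases
$$\rho_s\le2(1-Q_s)+3g(X).$$
The expectation of the first term is bounded by (5). For the second, write $X=2\sqrt s\,(\mu_1-\hat\mu_{1,s})-\Delta\sqrt s$. Then (2) gives $\mathbb E\,e^{\lambda X-\lambda^2/2}\le e^{-\lambda\Delta\sqrt s}$, and by Tonelli's theorem
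$$\mathbb E[g(X)]\le\int_0^\infty\lambda e^{-\lambda\Delta\sqrt s}\,d\lambda=\frac1{s\Delta^2}.\qquad∎$$

### A.3 Proof of Theorem 2

For $n\le2$ the bound follows from $N_a(n)\le2$. For $n\ge3$, the two lemmas give
$$\mathbb E[N_a(n)]\le2+\frac{54\log n}{\Delta^2}+\frac{36}{\Delta^2}+\frac{3(1+\log n)}{\Delta^2}\le2+\frac{96\log n}{\Delta^2}.$$
The first step uses $\sum_{s\ge1}e^{-s\Delta^2/18}\le18/\Delta^2$ and $\sum_{s\le n}1/s\le1+\log n$. The second uses $\log n\ge1$. Multiply by $\Delta_a$ and sum over $a$. ∎

### A.4 Proof of Theorem 4

By (5), $\sum_s(1-Q_s)<\infty$ almost surely. Every $Q_s$ is positive and $Q_s\to1$, so $\sum_s\rho_s<\infty$ almost surely as well.

Let $U_\infty=\lim_nU_n$. Lemma 1 and monotone convergence give $\mathbb E[U_\infty\mid\mathcal R]<\infty$ almost surely, and hence $U_\infty<\infty$ almost surely. The first inequality of Lemma 1 now proves the theorem with $C_a=1+W+U_\infty$. ∎

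## Appendix B: Lower bounds

### B.1 An underestimated action is abandoned

**Lemma 3.** *Let $K=2$ and $\theta<\mu_2<\mu_1$. For any variance rule there is $c>0$ such that, for all integers $n>s\ge1$,*
$$R(n)\ge c\,(n-s)\Pr(E),\qquad E=\Big\{\hat\mu_{1,s}+\sqrt{2V_{1,s}(\log n)/s}\le\theta\Big\}.$$

**Proof.** Let $p_j=\Pr\{Y_{t,2,j}>\theta\mid\mathcal R\}>0$. By (3), $\sum_j(1-p_j)$ has finite mean. Hence $\Pi=\prod_{j\ge1}p_j$ is almost surely positive. It depends only on the rewards of action 2, so it is independent of $E$.

On $E$, inequality (4) gives $\Pr\{Y_{t,1,s}>\theta\mid\mathcal R\}\le1/(2n)$.

Let $T$ be the first round $t\ge3$ with $N_1(t-1)=s$, or $\infty$ if there is none. If $T>n$, then $N_1(n)\le s$. If $T=m\le n$, consider the event
$$Y_{t,1,s}\le\theta<Y_{t,2,t-1-s}\qquad\text{for all }t=m,\dots,n.$$
By induction on $t$, it forces action 2 to be played in all these rounds, so again $N_1(n)\le s$. On $E\cap\{T=m\}\in\mathcal G_m$, its probability given $\mathcal G_m$ is at least $(1-\frac1{2n})^n\,\Pi\ge\Pi/2$.

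Combining the cases,
$$\Pr\{N_2(n)\ge n-s\}\ge\tfrac12\mathbb E[\mathbf 1_E\,\Pi]=\tfrac12\mathbb E[\Pi]\Pr(E).$$
Take $c=\Delta_2\,\mathbb E[\Pi]/2$. ∎

### B.2 Proof of Theorem 1

Let $\theta=\mu_2/2$ and $s=\lceil4\sqrt{\log n}/\mu_2\rceil$. Suppose that the first $s$ rewards of action 1 are zero. Then $\hat\mu_{1,s}=0$, and every residual after the first vanishes. By (1), $V_{1,s}\le2/s$, so
$$\hat\mu_{1,s}+\sqrt{2V_{1,s}(\log n)/s}\le\frac{2\sqrt{\log n}}{s}\le\theta.$$
For large $n$, Lemma 3 therefore gives $R(n)\ge c\,(n-s)\,P_1(\{0\})^s$. Since $s=O(\sqrt{\log n})$, the theorem follows. ∎

**Other conventions.** The appendix of [4] omits the initial $1$ in (1), and in one place computes residuals after updating the mean. The Claim fails under these conventions too. Let action 2 pay the constant $\mu_2$, so that $p_j\ge1/2$ even when its variance estimate is zero. Lemma 3 used positivity of the variance only to ensure $p_j>0$. The bounds $V_{a,s}\le2$ and, after $s$ zeros, $V_{1,s}\le2/s$ still hold, so the same proof applies.

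### B.3 Proof of Theorem 3

Choose $p\in(0,1/2)$ with $p(1-p)\ge v$. The Kullback–Leibler divergence $D=p\log(2p)+(1-p)\log(2(1-p))$ satisfies
$$D=\int_p^{1/2}\frac{u-p}{u(1-u)}\,du<\frac{(1/2-p)^2}{2p(1-p)}.$$
We can therefore choose $\theta\in(p,1/2)$ and numbers $\kappa,\gamma$ with
$$D<\kappa<\gamma<\frac{(\theta-p)^2}{2p(1-p)}.\tag{6}$$
Take Bernoulli actions with $\mu_1=1/2$ and $\mu_2\in(\theta,1/2)$.

Let $\Pr_p$ be the law under which the rewards of action 1 are Bernoulli$(p)$ instead. Let $\ell_s$ be the log-likelihood ratio of $\Pr_p$ to $\Pr$ for the first $s$ of these rewards. Under $\Pr_p$, the strong law gives, almost surely,
$$\hat\mu_{1,s}\to p,\qquad\ell_s/s\to D,\qquad V_{1,s}\to p(1-p).$$
The last limit holds because $(r_{1,j}-\hat\mu_{1,j-1})^2$ differs from $(r_{1,j}-p)^2$ by at most $2|\hat\mu_{1,j-1}-p|\to0$, and because $v\le p(1-p)$.

By (6), the event
$$F_s=\big\{\hat\mu_{1,s}+\sqrt{2\gamma V_{1,s}}\le\theta,\ \ \ell_s\le\kappa s\big\}$$
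has $\Pr_p(F_s)\to1$. Hence, for large $s$,
$$\Pr(F_s)=\mathbb E_p\big[e^{-\ell_s}\mathbf 1_{F_s}\big]\ge\tfrac12e^{-\kappa s}.$$

Set $s=\lceil(\log n)/\gamma\rceil$. Then $F_s$ is contained in the event $E$ of Lemma 3, so for large $n$
$$R(n)\ge\tfrac c2\,(n-s)\,e^{-\kappa}\,n^{-\kappa/\gamma}.$$
The theorem follows for any $\alpha\in(0,1-\kappa/\gamma)$. ∎
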